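# A Natural Gradient Diffusion Attains the Bayes Learning Coefficient in Realizable Analytic Machines with Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning coefficient $\lambda$ of a singular machine is known to govern Bayesian averaging. We prove that it also governs a gradient method that keeps a single parameter. The machine is analytic and contains the true distribution, and the prior is the norm of an analytic map that vanishes on the boundary of a bounded parameter set. The method is a damped natural gradient with learning rate $1/n$ and a drift determined by the prior. It runs as a diffusion inside each mini-batch, and starts from a tempered posterior of $n_0$ samples. (1) The law of $2n$ times its generalization error tends to the chi-square law with $2\lambda$ degrees of freedom as $n_0\to\infty$, uniformly in $n\ge n_0^2$, whatever the singularities are. (2) In bounded regression with gaussian noise, a power of $\log n$ suffices for $n_0$, and the average error is $\lambda/n+O(1/(n\log n))$. In this setting the coefficient $\lambda$ of the cumulative error is optimal among rules that preserve the prior when taught by their own outputs.

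## 1 Introduction

For a regular model with $d$ parameters, Amari [2] showed that natural gradient learning with rate $1/n$ is Fisher efficient. Its Kullback distance from the true distribution behaves as $\chi^2_d/(2n)$. This argument needs a positive definite Fisher matrix at the true parameter, so it fails for neural networks and mixtures with redundant units.

For such machines Watanabe [14,15] showed that $d/2$ is replaced in Bayesian learning by a number $\lambda$, obtained from a pole of a zeta function. The stochastic complexity has the term $\lambda\log n$, and the predictive distribution has average error $\lambda/n+o(1/n)$. A positive prior gives $\lambda\le d/2$, whereas Jeffreys' prior gives $\lambda=d/2$ for the three-layer perceptron [14]. The usual ways of choosing one parameter do not share this law. A posterior sample has the coefficient $\lambda+\nu$, where $\nu$ is the singular fluctuation [15], and maximum likelihood can have a coefficient larger than $d/2$ [5].

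Gradient learning in these machines has been studied by statistical mechanics [13], through its dynamics near particular singularities [3], by a fractional diffusion model [6], and through Langevin dynamics along the zero set of a fixed potential [9]. The local learning coefficient has also been related to Hessian ranks and covering numbers [12]. To our knowledge, $\lambda$ has not been proved to be the generalization coefficient of a gradient method for general singularities.

We prove this for a diffusion form of natural gradient learning. If $H(w_n)$ is the Kullback distance of the current parameter, then

$$2nH(w_n)\ \longrightarrow\ \chi^2_{2\lambda}\quad\text{in law}.$$

Here $\chi^2_{2\lambda}$ is twice a gamma variable of shape $\lambda$, and $2\lambda$ need not be an integer. The limit depends on the singularities only through $\lambda$. We assume an analytic machine, a fixed realizable true distribution, a prior as in Section 2, and an initial point drawn using a growing but small part of the data. For gaussian regression we also prove convergence of all moments (Theorem 2) and a matching lower bound (Theorem 3). For general likelihoods we prove convergence in law (Theorem 4).

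The main step is to construct, by resolution of singularities, a vector field that dilates the error of the machine and has divergence almost $2\lambda$. The natural gradient is close to this field, so it acts like the radial field of a space of dimension $2\lambda$.

## 2 Natural Gradient Learning

Let $\Omega\subset R^d$ be bounded and open, with closure $W$. Samples are taken independently from $q=p(\cdot|w_0)$, where $w_0\in W$. We assume that $H(w)=\int q\log(q/p(\cdot|w))$ does not vanish on any open set.

**The prior.** We assume that the probability density $\varphi$ on $\Omega$ equals $\|F\|$, where $F$ is a real analytic map from a neighborhood of $W$ to a Hilbert space, $F\ne0$ on $\Omega$, and $F=0$ on $\partial\Omega$. This includes positive analytic priors and Jeffreys' prior, each multiplied by an analytic factor vanishing on the boundary (Section 7).

**Definition.** A family $\xi(x,\theta)$, measurable in $x$ and with $\theta$ in a compact set, is *analytic with envelope* $\Lambda(x)\ge1$ if it extends holomorphically to a complex neighborhood independent of $x$, satisfies $|\xi|\le\Lambda$ there, and $\Lambda$ has finite moments of all orders. We consider two classes of machines.

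**(R)** *Regression machines.* A sample is $(x,y)$, where $y-f(x,w_0)$ is a standard normal vector independent of $x$, and $f$ is analytic with constant envelope. Put $\xi=f(\cdot,w)-f(\cdot,w_0)$.

**(G)** *General machines.* The densities have a common support, $\xi=p(\cdot|w)/q-1$ is analytic with envelope $\Lambda$, and $q/p(\cdot|w)\le\Lambda$ on $W$.

Class (R) contains tanh networks of any depth with bounded inputs. Class (G) contains gaussian location mixtures and Boltzmann machines with bounded parameters.

Put $Q(w)=\frac12\|\xi(\cdot,w)\|^2$, using the $L^2$ norm of the true distribution. In (R) we have $H=Q$. In (G) the two are comparable, by eq.(7) below. The *learning coefficient* is

$$\lambda=\sup\Big\{z:\int H(w)^{-z}\varphi(w)dw<\infty\Big\}.$$

Thus $-\lambda$ is the largest pole of the zeta function $\int Q^z\varphi\,dw$.

**The learning rule.** Let $n_0\ge3$. The initial point $w_{n_0}$ is drawn from the density proportional to $\varphi(w)\prod_{i\le n_0}p(X_i|w)^{1/2}$. The remaining samples are divided into consecutive batches $(n_j,n_{j+1}]$ of size $b_j$. Batch $j$ is used only during the time $n_j\le t\le n_{j+1}$. For a damping constant $0<\omega\le1$, the parameter follows the Itô equation

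$$dw_t=D\,dS_t+\sqrt{\omega/t}\;D\,dB_t+\frac{\operatorname{div}(\varphi D)}{2t\varphi}\,dt,\qquad D=(tI(w_t)+\omega)^{-1}. \tag{1}$$

Here $I$ is the Fisher matrix, $B$ is an auxiliary Brownian motion in $R^d$, and $dS_t$ is the log likelihood gradient of the batch, released continuously over its time interval. Sections 5 and 6 give $I$, $S$ and $b_j$ exactly. The rule uses neither $\lambda$ nor any knowledge of the singularities.

The first term of eq.(1) is the natural gradient. The other two make the noise preserve $\varphi$. This correction is standard in Langevin sampling [10], and the use of gradient noise as thermal noise appears in [1,11].

Below, $C,c>0$ may depend on the machine, $q$, $\varphi$ and fixed exponents. They never depend on $n_0$, $t$ or $\omega$. We write $(\lambda)_m=\lambda(\lambda+1)\cdots(\lambda+m-1)$ for the moments of the gamma law.

## 3 Resolution of Singularities

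**Theorem 1** *(Hironaka [7]; see [4] and [15, Chapter 2].) Let $G\not\equiv0$ be real analytic near a point. There is a proper analytic map $g$ from a manifold onto a neighborhood of that point, which is an isomorphism over $\{G\neq0\}$, with the following property. Around every point of the manifold there are coordinates in which $G\circ g$ and $\det g'$ are monomials times nonvanishing analytic functions.*

Every analytic factor of $G$ then has the same form. Suppose that $\|\xi\|^2$ is such a factor, with monomial $u^{2k}$. Rescale the coordinates so that $\xi(x,g(u))$ is holomorphic and bounded by $\Lambda$ on the polydisc of radius 2. Its Taylor coefficients at monomials not divisible by $u^k$ vanish in $L^2$. By Cauchy's estimates, for $x$ outside a null set and $u\in[-1,1]^d$,

$$\xi(x,g(u))=u^k\zeta(x,u),\qquad |\zeta|+|\nabla_u\zeta|\le C\Lambda(x),\qquad \|\zeta(\cdot,u)\|\ge c. \tag{2}$$

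This factorization is due to Watanabe [14,15].

**Lemma 1** *Let $\mathcal E_w$ be the linear span of $\xi(\cdot,w)$ and its $d$ first derivatives in $w$.*
*(1) Outside a null set of $x$, we have $|e(x)|\le C\Lambda(x)\|e\|$ for all $w\in W$ and $e\in\mathcal E_w$.*
*(2) In (R), let $\langle\cdot,\cdot\rangle_B$ be the empirical inner product of $b$ independent inputs. With probability at least $1-C\exp(-b^{1/3})$,*

$$|\langle e,e'\rangle_B-\langle e,e'\rangle|\le b^{-1/4}\|e\|\,\|e'\|\qquad(w\in W,\ e,e'\in\mathcal E_w). \tag{3}$$

(Proof) Apply eq.(2) to the analytic family $v_0\xi+v\cdot\nabla\xi$ on $W\times[-1,1]^{d+1}$. Neighborhoods on which its norm vanishes identically can be ignored. Finitely many charts cover the rest, and in each chart $e/\|e\|=\pm\zeta/\|\zeta\|$. This gives (1).

In (R), the functions $|\zeta|^2/\|\zeta\|^2$ are uniformly bounded and uniformly Lipschitz in $u$. Hoeffding's inequality on a net of mesh $1/b$ gives eq.(3) for $e=e'$, with failure probability at most $Cb^{2d+1}\exp(-c\sqrt b)$. A symmetric bilinear form has the same norm as its quadratic form, so the general case follows. (Q.E.D.)

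Now apply Theorem 1 to $Q\|F\|^2$. The image of an open orthant of a chart is connected and avoids $\{F=0\}$, so it lies in $\Omega$ or is disjoint from $\Omega$. By compactness, we obtain finitely many diffeomorphisms $g$ of $(0,1)^d$ onto open subsets of $\Omega$, each satisfying eq.(2) and

$$Q\circ g=c_1(u)u^{2k},\qquad(\varphi\circ g)|\det g'|=c_2(u)u^h. \tag{4}$$

The functions $c_1,c_2$ are smooth and positive on the closed cube. A partition of unity gives each chart a smooth weight $\chi\ge0$ on the closed cube, vanishing near the faces $u_i=1$, such that $\sum\chi\circ g^{-1}=1$ almost everywhere on $\Omega$.

By eq.(4), $\lambda$ is the minimum of $(h_i+1)/(2k_i)$ over all charts and coordinates. In particular $0<\lambda<\infty$. For all $c,\delta>0$ and $t\ge1$,

$$\int e^{-ctQ}\varphi\,dw\le Ct^{-\lambda+\delta},\qquad\int_{Q\le1/t}\varphi\,dw\ge C^{-1}t^{-\lambda}. \tag{5}$$

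The first bound follows from $e^{-y}\le Cy^{-z}$ with $z<\lambda$. For the second, restrict a minimizing coordinate to $u_i\le c't^{-1/(2k_i)}$.

**Lemma 2** *(Dilation field.) Fix a sufficiently small $\delta>0$. For each $t\ge3$ there are a vector field $V$, a function $\Theta$ and a set $\Omega_t\subset\Omega$, all measurable in $(t,w)$, with the following properties. Put $\varepsilon_t=t^{-\delta}+\sqrt Q+1_{\Omega_t}$.*

*(a) $\int(V\cdot\nabla\psi)\varphi\,dw=-\int\Theta\psi\varphi\,dw$ whenever $\psi$ has compact support in $\Omega$ and an integrable weak gradient.*

*(b) Almost everywhere, $|V|\le Ct^{-\delta}$, $|\Theta|\le C$, and $|V\cdot\nabla\xi-\xi|\le C\Lambda\varepsilon_t\sqrt Q$.*

*(c) $|\Theta-2\lambda|\le C/\log t$ almost everywhere outside $\Omega_t$, and $\int\varepsilon_t^2e^{-ctQ}\varphi\,dw\le Ct^{-\lambda-\delta}$ for each $c>0$.*

*There is also a second triple $(V,\Theta,\Omega_t)$ that satisfies (a), (b), and $Q\ge ct^{-1/2}$ on $\Omega_t$.*

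(Proof) In a chart, let $\mathcal J$ be the set of $i$ with $h_i+1=2\lambda k_i$. For $i\in\mathcal J$ define

$$z_i=(-\log u_i-\delta\log t)_+,\qquad Z=\sum_{i\in\mathcal J}k_iz_i,\qquad \mu_i=\frac{z_i}{\max(Z,\delta\log t)},$$

and let $X=\sum_{i\in\mathcal J}\mu_iu_i\partial_i$. Then

$$0\le\mu_i\le1,\qquad \mu_iu_i\le t^{-\delta},\qquad |u_i\partial_i\mu_i|\le\frac1{\delta\log t}.$$

Where $Z\ge\delta\log t$, we also have

$$\sum k_i\mu_i=1,\qquad\sum(h_i+1)\mu_i=2\lambda. \tag{6}$$

Let $\Omega_t$ be the union over charts of $g(\{Z<\delta\log t\})$. Define $V$ and $\Theta$ by summing, over the charts whose image contains $w$, the values at $g^{-1}(w)$ of

$$\chi\,g'X\qquad\text{and}\qquad \chi\Big\{\sum(h_i+1)\mu_i+\sum u_i\partial_i\mu_i+X\log c_2\Big\}+X\chi .$$

For smooth $\psi$, integration by parts in each cube gives (a). The boundary terms vanish because of the factor $u_i$ at $u_i=0$ and the factor $\chi$ at $u_i=1$. Since $V$ and $\Theta$ are bounded, (a) extends by density. By eq.(2),

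$$X(\xi\circ g)=\Big(\sum k_i\mu_i\Big)\xi\circ g+u^kX\zeta,\qquad |u^kX\zeta|\le C\Lambda t^{-\delta}\sqrt Q .$$

Together with eq.(6), this proves (b) and the first half of (c).

If $Z<\delta\log t$, then $u_i\ge t^{-2\delta}$ for all $i\in\mathcal J$. Hence $Q\circ g\ge ct^{-4\delta|k|}\prod_{i\notin\mathcal J}u_i^{2k_i}$, where $|k|=\sum k_i$. Choose $\lambda'>\lambda$ such that $h_i+1>2\lambda'k_i$ for all $i\notin\mathcal J$ in all charts. Using $e^{-y}\le Cy^{-\lambda'}$,

$$\int_{\Omega_t}e^{-ctQ}\varphi\,dw\le C\sum_{\text{charts}}t^{-\lambda'(1-4\delta|k|)}\le Ct^{-\lambda-\delta}$$

for small $\delta$. The other two terms of $\varepsilon_t$ are bounded by eq.(5). This proves (c).

For the second triple take $\mathcal J=\{i:k_i>0\}$. The first identity of eq.(6) is unchanged, and now $Q\ge ct^{-4\delta|k|}$ on the exceptional part of each chart. (Q.E.D.)

In (G) we have $E\xi=0$ and $\Lambda^{-1}\le1+\xi\le2\Lambda$. For $\psi(y)=-\log y$ or $\psi(y)=y^\alpha$, Taylor's formula and Lemma 1 (1) give

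$$E\,\psi(1+\xi)=\psi(1)+\psi''(1)Q+O(Q^{3/2}). \tag{7}$$

The functions $H$ and $1-E(1+\xi)^\alpha$, with $0<\alpha<1$, are continuous on $W$ and positive where $Q>0$. They are therefore comparable to $Q$.

**Lemma 3** *The unconditional law of $w_{n_0}$ is $\rho_0\varphi\,dw$, with*

$$\rho_0\le Cn_0^\lambda\exp(-cn_0Q). \tag{8}$$

(Proof) We have $E(p/q)^{3/4}\le1-cQ$ and $E(p/q)^{-3/2}\le1+CQ$. In (G) this follows from eq.(7). In (R) it follows from $E(p/q)^\alpha=E\exp(\alpha(\alpha-1)|\xi|^2/2)$, since $\xi$ is bounded.

Let $\ell(w)$ be the likelihood ratio of the first $n_0$ samples and $Z_0=\int\ell^{1/2}\varphi\,dw$. Restrict this integral to $\{Q\le1/n_0\}$. Jensen's inequality and eq.(5) give $EZ_0^{-3}\le Cn_0^{3\lambda}$. By Hölder's inequality,

$$\rho_0=E[\ell^{1/2}/Z_0]\le(E\ell^{3/4})^{2/3}(EZ_0^{-3})^{1/3},$$

which proves eq.(8). (Q.E.D.)

## 4 Diffusion of the Error

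Put $s=\log t$ and $s_0=\log n_0$. In this section $w_t$ is a diffusion on $\Omega$ whose generator in the time $s$ is

$$\mathcal L\psi=\frac1{2\varphi}\operatorname{div}(\varphi D\nabla\psi)-\hat a\cdot\nabla\psi,\qquad \hat a=D\nabla\hat R. \tag{9}$$

On each batch interval, the matrix $D(s,w)$ and the scalar $\hat R(s,w)$ are smooth and bounded with bounded derivatives, and $D$ is uniformly positive definite. These bounds will not enter the final constants.

We use the standard forward equation. Let $O=\{\varphi>\epsilon\}$, where $\epsilon$ is a regular value. This set has smooth boundary and compact closure in $\Omega$. Kill the process on leaving $O$, and also at a measurable rate $\kappa\ge0$ that is bounded on finite time intervals. If the initial density is bounded, the surviving process has density $\rho\varphi$, where $\rho$ is the weak solution in $H^1_0(O)$ of

$$\partial_s\rho=\varphi^{-1}\operatorname{div}\{\varphi(\tfrac12D\nabla\rho+\rho\hat a)\}-\kappa\rho. \tag{10}$$

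**Lemma 4** *If the initial law has a bounded density with respect to $\varphi\,dw$, the diffusion never reaches $\partial\Omega$. If $\hat R=0$, then $\varphi\,dw$ is invariant.*

(Proof) Take $\kappa=0$ and a finite time horizon. The function $\rho e^{2\hat R}$ solves a parabolic equation whose coefficient of order zero is $2\partial_s\hat R$. The maximum principle, applied batch by batch, bounds $\rho$ independently of $\epsilon$.

The gradient of $\varphi=\|F\|$ is bounded, and its Hessian is bounded below. Hence $\varphi\,\mathcal L(-\log\varphi)$ is bounded above. By Itô's formula, the mean of $-\log\varphi$ at the process stopped on leaving $O$ is bounded independently of $\epsilon$. The probability of leaving $O$ is therefore $O(1/|\log\epsilon|)$, which tends to zero.

If $\hat R=0$ and the initial density is 1, then $\rho\le1$. No mass is lost as $\epsilon\to0$, so the limit density is 1. (Q.E.D.)

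Let $\tilde H$ be a smooth function comparable to $Q$. Put

$$R=t\tilde H,\qquad R_t=t\tilde H(w_t),\qquad a=D\nabla R,\qquad |v|_*^2=v\cdot D^{-1}v .$$

**Proposition 1** *Assume eq.(8), and assume that both triples of Lemma 2 satisfy*

$$|a-V|_*+|\hat a-V|_*\le C\varepsilon_t\sqrt{1+R},\qquad|V\cdot\nabla R-2R|\le C\varepsilon_tR. \tag{11}$$

*Then the following hold, uniformly over all diffusions with the same constants in eq.(8) and eq.(11).*

*(1) There are $\eta>0$ and a killing time $\tau$ such that $P(\tau<\infty)\le Cn_0^{-\eta}$ and, for the first triple, $E[\varepsilon_t(w_t)(1+R_t);\tau>t]\le Ct^{-\eta}$.*

*(2) $2R_t\to\chi^2_{2\lambda}$ in law as $n_0\to\infty$, uniformly in $t\ge n_0^2$.*

*(3) For each integer $m\ge1$ there is $\gamma>0$ such that, for $n_0\le t\le\exp(n_0^\gamma)$,*

$$|ER_t^m-(\lambda)_m|\le C\Big\{\frac1{\log t}+\frac{n_0(\log n_0)^m}{t}\Big\}.$$

(Proof) We take $\delta\le1/3$. We work in $O$ with estimates independent of $O$, and then let $O$ increase to $\Omega$. Note that $\varepsilon_t$ is bounded. Since $|a|_*^2=a\cdot\nabla R$, eq.(11) implies $|a|_*\le C\sqrt{1+R}$.

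*Step 1. An energy inequality.* Following the $L^2$ method of simulated annealing [8], put

$$d\pi=e^{-R}\varphi\,dw,\qquad U=\rho e^R,\qquad\Psi=\int U^2d\pi,\qquad\mathcal D=\int|D\nabla U|_*^2\,d\pi .$$

We have $\partial_sR=R$ and $D\nabla\rho=e^{-R}(D\nabla U-Ua)$. Testing eq.(10) with $2U$ gives, for almost every $s$,

$$\Psi'=-\mathcal D-\int U(2\hat a-a)\cdot\nabla U\,d\pi+\int(R-2\kappa)U^2d\pi .$$

Write $2\hat a-a=V+(2\hat a-a-V)$. Lemma 2 (a), with $\psi=U^2e^{-R}$, gives

$$-\int U\,V\cdot\nabla U\,d\pi=\frac12\int(\Theta-V\cdot\nabla R)U^2d\pi .$$

The remaining part is at most $\frac12\mathcal D+\frac12\int|2\hat a-a-V|_*^2U^2d\pi$. By eq.(11), for either triple,

$$\Psi'+\tfrac12\mathcal D\le\int\big\{\tfrac12\Theta+C\varepsilon_t(1+R)-2\kappa\big\}U^2d\pi. \tag{12}$$

*Step 2. The killing time.* Use the first triple. Kill the process at time $n_0$ if $R>(\delta/8)\log n_0$. By eq.(8) and eq.(5), this has probability at most $Cn_0^{-\eta}$ for some $\eta\in(0,\delta/4]$, and it leaves $\Psi(s_0)\le Cn_0^{\lambda+\delta/4}$.

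Afterwards kill at the rate $\kappa=C_1\varepsilon_t(1+R)$, and let $\tau$ be the time of killing. If $C_1$ is large, eq.(12) and Lemma 2 (c) give $\Psi'+\frac12\mathcal D\le(\lambda+C/s)\Psi$. Therefore

$$\Psi(s)+\int_s^{s+1}\mathcal D\le Ct^{\lambda+\delta/2}.$$

For each fixed $j$, the Cauchy–Schwarz inequality and Lemma 2 (c) now give

$$\int\varepsilon_t(1+R)^jU\,d\pi\le Ct^{-\delta/4},\qquad\int_s^{s+1}\!\!\int\varepsilon_{t'}(1+R)^j|D\nabla U|_*\,d\pi\,ds'\le Ct^{-\delta/4}, \tag{13}$$

where $t'=e^{s'}$. The first bound controls the mean killing rate. Integrating it over $s$ gives $P(t<\tau<\infty)\le Ct^{-\delta/4}$. This proves (1).

*Step 3. Moments.* Let $M_m=\int R^m\rho\varphi\,dw$. Apply Itô's formula to $R^m$. On a finite time interval, the total contribution of paths leaving $O$ tends to zero as $O\uparrow\Omega$, by Lemma 4. Apart from that contribution, integration by parts gives

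$$M_m'=mM_m-m\int R^{m-1}\big(\tfrac12a\cdot\nabla\rho+\rho\,\hat a\cdot\nabla R\big)\varphi\,dw-\int\kappa R^m\rho\varphi\,dw .$$

By eq.(11),

$$\hat a\cdot\nabla R=2R+O(\varepsilon_t(1+R)),\qquad|(a-V)\cdot\nabla\rho|\le C\varepsilon_t(1+R)(U+|D\nabla U|_*)e^{-R}.$$

Lemma 2 (a), with $\psi=R^{m-1}\rho$, gives

$$-\int R^{m-1}(V\cdot\nabla\rho)\varphi\,dw=\int\{\Theta R^{m-1}+(m-1)R^{m-2}V\cdot\nabla R\}\rho\varphi\,dw .$$

We conclude that

$$M_m'=-mM_m+m(\lambda+m-1)M_{m-1}+r_m, \tag{14}$$

$$|r_m|\le\frac{CM_{m-1}}s+C\int\varepsilon_t(1+R)^{m+1}(U+|D\nabla U|_*)\,d\pi .$$

Integrate eq.(14) with the factor $e^{ms}$, use eq.(13), and let $O\uparrow\Omega$. Then $M_m=E[R_t^m;\tau>t]$, and $\Delta_m=|M_m-P(\tau=\infty)(\lambda)_m|$ satisfies

$$\Delta_m(s)\le Cs_0^me^{-m(s-s_0)}+C\int_{s_0}^se^{-m(s-s')}\Big(\Delta_{m-1}(s')+\frac1{s'}\Big)ds'+Ct^{-\delta/4}.$$

Step 2 gives $\Delta_0\le Ct^{-\delta/4}$. By induction on $m$,

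$$\Delta_m(s)\le C\big(1/s+s_0^me^{-(s-s_0)}\big). \tag{15}$$

The gamma law is determined by its moments. Thus eq.(15) and (1) give convergence in law along every sequence with $n_0\to\infty$ and $t\ge n_0^2$. This proves (2).

*Step 4. Tails.* Fix $A>0$ and a time $T$ with $n_0\le T\le\exp(n_0^{\delta/2})$. We use the second triple and a different killing. For this triple $\varepsilon_t(1+R)$ is bounded on $\{R\le t^\delta\}$, because $R\ge c\sqrt t$ on $\Omega_t$ and $\delta\le1/3$. It is at most $Ct$ everywhere.

Kill initially if $R>L\log T$, and afterwards at the rate $\kappa=C_2t\,1_{\{R>t^\delta\}}$. For large $L$, the initial loss is at most $CT^{-A}$ by eq.(8). For large $C_2$, eq.(12) gives $\Psi'\le C\Psi$. Hence $\Psi\le CT^{2L'}$ up to time $T$, for a constant $L'$. By the Cauchy–Schwarz inequality,

$$P(\text{alive at }t,\ R_t>z)\le CT^{L'}e^{-z/2}.$$

The mass lost after time $n_0$ is then at most $CT^{L'+1}\exp(-n_0^\delta/2)\le CT^{-A}$, since $n_0^\delta\ge(\log T)^2$. For the process without killing, we obtain

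$$P(R_T>2(L'+A)\log T)\le CT^{-A}.$$

Take $A=m+1$ and return to the time $\tau$ of Step 2. Since $R_T\le CT$,

$$E[R_T^m;\tau\le T]\le C(\log T)^mn_0^{-\eta}+C/T.$$

With eq.(15), this proves (3) for $\gamma=\min(\delta/2,\eta/(m+1))$. (Q.E.D.)

## 5 Regression Machines

Consider a machine of class (R). Fix $0<\beta<1$ and take $b_j=\lceil n_j^\beta\rceil$. For each sample $(x_i,y_i)$ of batch $j$, generate an independent Brownian bridge $Y_i$ on $[n_j,n_{j+1}]$, from $0$ to $y_i$, with variance rate $1/b_j$. Let $f'$ be the Jacobian matrix in $w$. In eq.(1) use

$$I=\frac1{b_j}\sum_if'(x_i,w)^Tf'(x_i,w),\qquad dS_t=\sum_if'(x_i,w_t)^T\Big(dY_i-\frac{f(x_i,w_t)}{b_j}dt\Big). \tag{16}$$

The input distribution need not be known.

To see the relation to the usual rule, suppose that $f$ is linear in $w$, $I$ is invertible, $\omega=0$, and the last term of eq.(1) is omitted. The bridges then drop out, and

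$$w_{n_{j+1}}=w_{n_j}+(n_{j+1}I)^{-1}\sum_i\nabla\log p(x_i,y_i|w_{n_j}).$$

**Theorem 2** *Let the machine be of class (R), with the prior and initial point of Section 2, and let $w_t$ follow eq.(1) with eq.(16).*

*(1) $2tH(w_t)\to\chi^2_{2\lambda}$ in law as $n_0\to\infty$, uniformly in $t\ge n_0^2$.*

*(2) For each integer $m\ge1$ there is $\gamma>0$ such that, for $n_0\le t\le\exp(n_0^\gamma)$,*

$$\big|E\{tH(w_t)\}^m-(\lambda)_m\big|\le C\Big\{\frac1{\log t}+\frac{n_0(\log n_0)^m}t\Big\}.$$

*In particular, with the $\gamma$ of $m=1$ and $n_0=\lceil(\log n)^{1/\gamma}\rceil$,*

$$EH(w_n)=\frac\lambda n+O\Big(\frac1{n\log n}\Big),\qquad\int_{n_0}^nEH(w_t)\,dt=\lambda\log n+O(\log\log n). \tag{17}$$

(Proof) Condition on all inputs after the first $n_0$ samples. They are independent of $w_{n_0}$. Since $y_i$ is normal with mean $f(x_i,w_0)$, the bridge $Y_i$ is, in its own filtration, a Brownian motion with drift $f(x_i,w_0)/b_j$ and variance rate $1/b_j$.

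Put $H_B=\frac12\|\xi\|_B^2$ for the current batch. Then $dS_t$ has drift $-\nabla H_B\,dt$ and covariance $I\,dt$. The covariance of $dw_t$ is $D(I+\omega/t)D\,dt=D\,dt/t$. Hence the generator is eq.(9) with $\hat R=tH_B$. We take $\tilde H=H$.

By Lemma 1, eq.(3) holds for all batches, outside an event of probability at most $C\exp(-n_0^{\beta/4})$. On the complement we verify eq.(11), taking $\delta\le\beta/4$. For any vector $v$,

$$|v|_*^2=t\|v\cdot\nabla\xi\|_B^2+\omega|v|^2,$$

$$v\cdot D^{-1}(\hat a-V)=t\langle\xi-V\cdot\nabla\xi,\ v\cdot\nabla\xi\rangle_B-\omega V\cdot v .$$

Lemma 2 (b) therefore gives

$$|\hat a-V|_*\le\sqrt t\,\|\xi-V\cdot\nabla\xi\|_B+|V|\le C\varepsilon_t\sqrt{1+R}. \tag{18}$$

Next, by eq.(3),

$$|v\cdot D^{-1}(a-\hat a)|=t\,|\langle\xi,v\cdot\nabla\xi\rangle-\langle\xi,v\cdot\nabla\xi\rangle_B|\le Cb_j^{-1/4}\sqrt R\,|v|_* .$$

Finally, $V\cdot\nabla R-2R=t\langle\xi,V\cdot\nabla\xi-\xi\rangle=O(\varepsilon_tR)$. These bounds hold for both triples, so Proposition 1 applies.

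The exceptional inputs add at most $Ct^m\exp(-n_0^{\beta/4})$ to the $m$-th moment. This is absorbed in the error term if $\gamma\le\beta/8$. Eq.(17) follows by taking $m=1$ and integrating. (Q.E.D.)

**Remark.** If $n$ is not the end of a batch, $w_n$ uses slightly more than $n$ samples. One may output $w_{n_j}$ for the largest $n_j\le n$. Since $n/n_j=1+O(n^{\beta-1})$, the limit law and eq.(17) are unchanged.

No lower bound can hold for all estimators at one fixed true distribution. The Cramér–Rao inequality therefore assumes unbiasedness. We use the following substitute.

**Definition.** A *rule* computes $w_t\in W$ from $w_{n_0}$, the later inputs, the paths $Y_i$ up to time $t$, and independent auxiliary randomness. Let $P_0$ be the law under which $w_{n_0}$ has density $\varphi$ and the drift of $Y_i$ is $f(x_i,w_t)/b_j$, so that the machine is taught by its own outputs. The rule is *neutral* if $w_t$ has density $\varphi$ under $P_0$ for all $t$.

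Under $P_0$, eq.(1) has the generator of eq.(9) with $\hat R=0$. It is neutral by Lemma 4. Recall the function of [14],

$$F_0(n)=-\log\int e^{-nH}\varphi\,dw=\lambda\log n+O(\log\log n).$$

**Theorem 3** *For a machine of class (R), consider a neutral rule whose initial point has law $\rho_0\varphi\,dw$ and is independent of the later data. For $n\ge n_0$,*

$$(1+n_0^{-\beta/4})\int_{n_0}^nEH(w_t)\,dt+nEH(w_n)\ \ge\ F_0(n)-\int\rho_0\log\rho_0\;\varphi\,dw-C .$$

(Proof) Let $P$ be the true law of the whole experiment up to time $n$. The drifts are bounded, so Girsanov's theorem gives

$$\mathrm{KL}(P\|P_0)=\int\rho_0\log\rho_0\;\varphi\,dw+\int_{n_0}^nEH_B(w_t)\,dt .$$

By Jensen's inequality and neutrality,

$$\mathrm{KL}(P\|P_0)+nEH(w_n)\ge-\log E_{P_0}e^{-nH(w_n)}=F_0(n).$$

By Lemma 1 (2), $EH_B(w_t)\le(1+b_j^{-1/4})EH(w_t)+C\exp(-b_j^{1/3})$. The last term has a bounded integral over $t$. (Q.E.D.)

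For the initial point used in eq.(17), Lemma 3 shows that the entropy term is $O(\log\log n)$. With this start, the left side of Theorem 3 is at least $\lambda\log n-O(\log\log n)$ for every neutral rule. By eq.(17) and $\gamma\le\beta/8$, the natural gradient attains this bound up to $O(\log\log n)$.

## 6 General Learning Machines

Consider a machine of class (G). Put $\Phi(w)=2\sqrt{p(\cdot|w)}\in L^2(dx)$. Norms and inner products involving $\Phi$ are taken in that space. The Fisher matrix $I(w)$ is the Gram matrix of the derivatives of $\Phi$. Take $b_j=\lceil n_j/\log n_j\rceil$.

At the start of batch $j$, write $\bar w=w_{n_j}$ and $b=b_j$. Choose vectors $v_l$, measurably in $\bar w$, such that the functions $e_l=v_l\cdot\nabla\Phi(\bar w)$ form an orthonormal basis of the span of the derivatives of $\Phi$ at $\bar w$. Compute

$$T_l=v_l\cdot\sum_i\nabla\log p(X_i|\bar w)+b^{3/8}G_l,$$

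where the $G_l$ are independent standard normal variables. Thus the data enter only through one mini-batch gradient.

Generate a cylindrical Brownian motion $Y$ in $L^2(dx)$ on $[n_j,n_{j+1}]$, started at zero and conditioned on $\langle Y(n_{j+1}),e_l\rangle=T_l$ for all $l$. In eq.(1) use

$$dS_t=\big\langle\nabla\Phi(w_t),\ dY+(\Phi(\bar w)-\Phi(w_t))dt\big\rangle. \tag{19}$$

**Theorem 4** *Let the machine be of class (G), with the prior and initial point of Section 2, and let $w_t$ follow eq.(1) with eq.(19). Then $2tH(w_t)\to\chi^2_{2\lambda}$ in law as $n_0\to\infty$, uniformly in $t\ge n_0^2$.*

(Proof) *An ideal process.* Put $\Xi(w)=\Phi(w)-\Phi(w_0)$ and $\tilde H=\frac12\|\Xi\|^2$. By eq.(7), both $H$ and $\tilde H$ equal $Q+O(Q^{3/2})$ and are comparable to $Q$.

Replace $Y$ by an unconditioned cylindrical Brownian motion with drift $-\Xi(\bar w)$. The resulting ideal process has the generator of eq.(9), with $\hat R=R=t\tilde H$. Writing $y=\sqrt{1+\xi}$, we have

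$$V\cdot\nabla\Phi-\Xi=\frac{\sqrt q}{y}\big\{V\cdot\nabla\xi-\xi-(y-1)^2\big\}.$$

Since $|y-1|\le|\xi|$ and $y^{-2}\le\Lambda$, Lemmas 1 and 2 give

$$\|V\cdot\nabla\Phi-\Xi\|\le C\varepsilon_t\sqrt Q. \tag{20}$$

The calculation of eq.(18), with $\Xi$ in place of $\xi$, gives the first half of eq.(11). The second half follows from $V\cdot\nabla R-2R=t\langle\Xi,V\cdot\nabla\Phi-\Xi\rangle$. Proposition 1 now applies. Since $H/\tilde H\to1$ as $Q\to0$, the theorem holds for the ideal process.

*Comparison on one batch.* Fix $\bar w$, and evaluate $Q$, $R$ and $\varepsilon_t$ at $t=n_j$ and $\bar w$. Let $\sigma_l=v_l\cdot\nabla\log p(\cdot|\bar w)$. The Cauchy–Schwarz inequality and Lemma 1 (1) give

$$\|v_l\cdot\nabla\xi\|^2\le\|e_l\|\,\{E(v_l\cdot\nabla\xi)^2(1+\xi)\}^{1/2}\le C\|v_l\cdot\nabla\xi\| .$$

Hence $|\sigma|\le C\Lambda^2$, uniformly in $\bar w$, however degenerate $I(\bar w)$ is.

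Under $p=p(\cdot|\bar w)$, the vector $\sigma$ has mean zero and identity covariance. Under $q$, its covariance therefore differs from the identity by $O(\sqrt Q)$. Its mean satisfies

$$E\sigma_l+\langle\Xi,e_l\rangle=\int(\sqrt q-\sqrt p)^2\sigma_l\,dx=O(Q).$$

For every Borel set $A$, the function $z\mapsto P(z+b^{-1/8}G\in A)$ has third derivatives bounded by $Cb^{3/8}$. Replace the $b$ summands of $T/\sqrt b$, one at a time, by normal vectors with the same mean and covariance. By Taylor's formula, the law of $T/\sqrt b$ changes by at most $Cb\cdot b^{-3/2}b^{3/8}=Cb^{-1/8}$ in total variation. Comparing two normal laws, we find that $T/\sqrt b$ is within

$$C\big(b^{-1/8}+\sqrt Q+\sqrt b\,Q\big)$$

in total variation of the normal law with means $-\sqrt b\langle\Xi,e_l\rangle$ and identity covariance.

Let $\Pi$ be the projection onto the span of the $e_l$. If $T$ had exactly this normal law, $Y$ would be a cylindrical Brownian motion with drift $-\Pi\Xi$. Changing that drift to $-\Xi$ costs at most $\sqrt b\,\|\Xi-\Pi\Xi\|$ in total variation. The function $V\cdot\nabla\Phi$ lies in the range of $\Pi$, so eq.(20) bounds this cost by $C\varepsilon_t\sqrt{bQ}$. As $b\le t$, the actual and ideal laws of $Y$ differ by at most

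$$Cb_j^{-1/8}+C\varepsilon_t(\bar w)(1+R). \tag{21}$$

The actual law is also absolutely continuous with respect to the ideal one, because $T$ has a density. By Lemma 4 and induction on $j$, the actual process is defined for all time.

*Comparison on all batches.* Start the two processes at the same point, and couple them maximally on each batch until they first differ. Let $\tau$ be the killing time of the ideal process. By eq.(21) and Proposition 1 (1), the probability that they ever differ is at most

$$P(\tau<\infty)+C\sum_j\big(b_j^{-1/8}+n_j^{-\eta}\big).$$

There are $O(\log t)$ batches between $t$ and $2t$, so this tends to zero as $n_0\to\infty$. (Q.E.D.)

## 7 Three-Layer Perceptron

Consider the regression machine

$$f(x,w)=\sum_{k=1}^Ka_k\tanh(b_k\cdot x+c_k),$$

with $M$ inputs, $N$ outputs and $d=K(M+N+1)$ parameters. Assume that the input has a compactly supported density. Let $W$ be the ball $|w|\le L$. Assume that the true function has a minimal representation with $K_0\le K$ units which, completed by zero weights, lies in the interior of $W$. This machine is of class (R).

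We use two results of [14]. A prior that is positive in the interior has

$$2\lambda\le K_0(M+N+1)+(K-K_0)\min(M+1,N), \tag{22}$$

and Jeffreys' prior has $2\lambda=d$ [14, Theorems 3 and 5].

**Corollary** *Under these assumptions, let the perceptron learn by eq.(1) and eq.(16), with $n_0$ as in eq.(17).*

*(1) If $\varphi\propto L^2-|w|^2$, then $2nEH(w_n)$ converges to a limit no larger than the right side of eq.(22).*

*(2) Let $I(w)$ be the population Fisher matrix. If $\varphi\propto(L^2-|w|^2)\sqrt{\det I(w)}$, then $2nH(w_n)\to\chi^2_d$ in law and $2nEH(w_n)\to d$, for every $K_0\le K$.*

(Proof) Part (1) follows from Theorem 2 and eq.(22). For (2), take $\Omega=\{|w|<L,\ \det I>0\}$, and let $F$ be proportional to $(L^2-|w|^2)\,\partial_1f\wedge\cdots\wedge\partial_df$. This prior satisfies the assumptions of Section 2. It is bounded above by a multiple of Jeffreys' prior on $W$, and below by a multiple of Jeffreys' prior on a slightly smaller ball. Both have coefficient $d/2$, so $\lambda=d/2$, and Theorem 2 applies. (Q.E.D.)

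If damping, the boundary factor and the sampling error of $I$ are ignored, the noise and correction terms in case (2) are those of Brownian motion for the Fisher metric. Case (2) thus corresponds to the coordinate-free natural gradient, and it obeys the regular law at singular true functions. In case (1), with one output, each redundant unit adds at most one degree of freedom, against $M+2$ in case (2).

## 8 Discussion

In [14], the measure $e^{-nH}\varphi\,dw$ is an auxiliary object used to bound the stochastic complexity. It depends on the unknown true distribution, and it is not the posterior. The expansion of the state density given there implies that $nH$ is asymptotically gamma distributed under this measure. Theorems 2 and 4 show that a learner can produce the same limit from data. Eq.(14) explains why: up to its error term, it is the moment equation of a linear model with $2\lambda$ parameters.

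At a fixed true distribution, a superefficient estimator can have an error smaller than $\lambda/n$. Our result identifies the exact error of a gradient rule that does not search for submodels. Its optimality is proved only for regression, in the sense of Theorem 3.

The constants depend on the true distribution, and we do not treat unrealizable distributions. The rule is a stochastic differential equation with auxiliary randomness and a data-dependent start. We make no claim about arbitrary initial points, a single Euler step per sample, or ordinary stochastic gradient descent. Convergence of moments in class (G) is also left open.

## 9 Conclusion

For realizable analytic machines, with the priors and initial points of Section 2, two facts about the natural gradient diffusion have been proved.

(1) Its generalization error is asymptotically $\chi^2_{2\lambda}/(2n)$, for arbitrary singularities.

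(2) In bounded regression with gaussian noise, its single parameter attains the Bayes error $\lambda/n$, and the coefficient of its cumulative error is optimal among neutral rules with the same start.
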